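# Truthful Selection of Generalized Nash Equilibria without Payments: Two Shared Resources Force a Dictator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game with shared capacity constraints usually has many generalized Nash equilibria, and several algorithms let a coordinator choose a fair or efficient one. The choice depends on utilities that only the players know. We determine which choices are compatible with truthful behavior when the rule is deterministic and uses no payments. Any number of players share at least two divisible resources. Each has a strictly concave utility of her own consumption and values a first small amount of every resource. The admissible utilities are dense among continuous concave functions, so they allow satiation, complements and substitutes. We prove that every truthful equilibrium selection has a dictator: one fixed player always receives what she would choose if she were alone. Neither Pareto efficiency, continuity nor non-bossiness is assumed. It follows that the truthful selections are exactly the rules that serve the players one after another while two resources remain, and divide any last resource truthfully. Two resources is the exact threshold.

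## 1 Introduction

### 1.1 Context of the Problem

When operators share cellular capacity, or prosumers share power lines, their decisions are coupled by common constraints. The resulting game typically has a continuum of generalized Nash equilibria (GNE), which distribute the scarce capacity in different ways.

Le Cadre, Mou and Höschle [8] propose to exploit this multiplicity. Their distributed algorithm is parametrized by Rosen's scaling factors [16]. A principal tunes these factors to optimize a system-level criterion, such as social welfare or Jain's fairness index, while the players keep sensitive data private. In their cellular experiment, an operator profits from a biased estimate of the coupling constraint, and they note that she may therefore act strategically.

This raises a question about every such algorithm. Even when the constraints are public, a player can run her updates with a false utility. Which equilibria can the coordinator select if nobody is to gain from doing so?

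One might expect considerable freedom. Equilibrium is a weak requirement: when utilities are increasing, every allocation that exhausts the resources is a GNE. We show that, without payments, almost none of this freedom survives.

### 1.2 Related Work Review

Parametrizations of the GNE set are developed in [8, 13, 15]. Hall, Nax and Bolognani [7] select equilibria by explicit fairness criteria and point out that rescaling a reported cost moves the variational equilibrium. These selection methods take the utilities as given. Cummings, Kearns, Roth and Wu [5] obtain approximately truthful selection in large aggregative games. Zhang and Huang [20] use payments to deal with private constraint information.

The closest results come from the theory of allocation without money. For one resource, Sprumont's uniform rule [18] is truthful, efficient and symmetric. Other one-dimensional rules and constraints are studied in [2, 4, 12]. Fair truthful rules for several resources exist when preferences are separable across resources [11] or of Leontief type [6].

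The classical impossibility theorems assume Pareto efficiency. Zhou [21] proves dictatorship for two agents with monotone preferences, and Amorós [1] does so for two agents with multidimensional single-peaked preferences. With more agents, a rule can be *bossy*: an agent changes the bundles of others without changing her own [17]. Characterizations by sequential dictatorship, such as Pápai's for indivisible goods [14], usually exclude this by assumption. Without that assumption, Momi [9, 10] shows that an efficient truthful rule on monotone preferences always gives everything to a single agent, whose identity may vary.

We require only that nobody wants to change her bundle using the capacity left by the others. We obtain a fixed dictator for any number of players, without excluding bossiness. Our domain contains satiated preferences, so our theorem and Momi's do not imply each other.

Two of our tools are borrowed. Menus, or option sets, are classical [3]. The alternating sum over a cube of reports in Appendix A.1 adapts Walker's argument on budget balance [19].

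### 1.3 Contributions

We consider deterministic rules without payments, at least two resources, and the dense domain of Assumption 1 below.

1. Every truthful GNE selection has a dictator (Theorem 1).
2. Truthful selections are sequential priority rules, up to the division of a last remaining resource (Theorem 2).
3. For differentiable utilities, no tuning of positive scaling factors is truthful. On any finite set of games, sufficiently accurate and nearly truthful algorithms are nearly dictatorial (Corollaries 1 and 2).

### 1.4 Organization of the Paper

Section 2 states the problem and the main theorem. Section 3 reformulates truthfulness in terms of menus. Section 4 proves the theorem from two propositions, which are established in the Appendix. Section 5 draws the consequences for incentive design, and Section 6 concludes.

## 2 Problem Statement

There are $N$ players and $k$ resources with positive capacities $b=(b_1,\dots,b_k)$. Let $X=[0,b]$, and let $e_j$ be the $j$th unit vector. Player $n$ solves

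$$\max_{x_n\ge 0}\ u_n(x_n)\qquad\text{s.t.}\qquad x_n+\sum_{m\ne n}x_m\le b. \tag{1}$$

**Definition 1 (GNE).** An allocation $(x_1,\dots,x_N)$ is a GNE if each $x_n$ solves (1).

The *peak* of a continuous strictly concave function $u$ is its maximizer on $X$. We say that $u$ *wants* resource $j$ if $u(se_j)>u(0)$ for some $s\in(0,b_j]$. By concavity, the inequality then holds for all smaller $s>0$.

**Assumption 1.** The set $\mathcal U$ of admissible utilities consists of continuous strictly concave functions on $X$ that want every resource. Every continuous concave function on $X$ is a uniform limit of members of $\mathcal U$.

For instance, $\mathcal U$ may be the set of smooth strongly concave functions with positive partial derivatives at $0$. To check density, approximate a concave function by a smoothed minimum of affine functions, and add $\varepsilon\sum_j\sqrt{x_j+\delta}$ with $\delta$ small. All the resulting games are strongly monotone potential games.

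### 2.1 From Algorithms to Selections

**Definition 2 (Truthful selection).** A *selection* is a map $f:\mathcal U^N\to X^N$ such that $f(u)$ is a GNE for every profile $u$. It is *truthful* if

$$u_n(f_n(u))\ge u_n(f_n(v,u_{-n}))\qquad\text{for all }n,\ u\in\mathcal U^N,\ v\in\mathcal U .$$

Player $d$ is a *dictator* if $f_d(u)$ is the peak of $u_d$ for every $u$.

A deterministic algorithm that always converges to a GNE defines a selection, whatever its communication graph and however it tunes its parameters. If following the algorithm is optimal for each player when the others follow it, this selection is truthful. An algorithm for a wider class of games can be restricted to the games (1).

**Theorem 1.** *Let $N\ge2$ and $k\ge 2$. Under Assumption 1, every truthful selection has a dictator.*

### 2.2 Economic Interpretation

**Example 1 (Two cells).** Two operators share two cells of unit capacity. Each is entitled to half of each cell, and unused capacity passes to the other. Take idealized preferences. Operator 1 uses the cells in the fixed ratio $1:2$, up to the bundle $(1/2,1)$. Operator 2 has utility $-\|x-(1,0)\|^2$.

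If operator 2 is honest, she receives $(1/2,0)$, with utility $-1/4$. Suppose she also claims $1/5$ of the second cell. Operator 1 falls back to $(2/5,4/5)$, and operator 2 receives $(3/5,1/5)$, with utility $-1/5$.

A right to one resource can thus be used to make a rival release another. The difficulty with many players is that third parties may absorb what is released, in a way that depends arbitrarily on all the reports.

## 3 Reformulation in Terms of Menus

We rescale so that $b=\mathbf 1=(1,\dots,1)$. In the proofs, subscripts on points of $X$ denote coordinates.

### 3.1 Mechanisms and Menus

**Definition 3 (Mechanism).** Each player has a set of *messages*. Each message carries a continuous strictly concave utility on $X$, and different messages may carry the same one. A *mechanism* $f$ maps message profiles to allocations so that:

- **(E)** the allocation is a GNE for the utilities carried by the messages;
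- **(T)** no player can increase the utility carried by her message by sending another message.

The mechanism is *rich* if each player has a message for every continuous strictly concave utility.

In a rich mechanism, fix for each player and each $p\in X$ a message $\langle p\rangle$ carrying $-\|x-p\|^2$. The lemmas below hold for any such choice. By (E), a player $n$ who sends $\langle p\rangle$ receives

$$f_n=\min\Big\{p,\ \mathbf 1-\sum_{m\ne n}f_m\Big\}\quad\text{coordinatewise}. \tag{2}$$

She never takes more than $p_j$ of resource $j$, and she gets exactly $p_j$ unless that resource is exhausted.

Given the other messages, the *menu* $O_n$ is the set of bundles that $n$ can obtain. By (T), she receives a best point of $O_n$. Her *cap* on resource $j$ is $c_{nj}=\sup\{x_j:x\in O_n\}$. Menus and caps do not depend on her own message.

**Lemma 1.** *In a rich mechanism, the following hold.*

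*(a) $O_n$ is closed. If $x\in O_n$ and $0\le y\le x$, then $y\in O_n$.*

*(b) Suppose the others together take at most $1-s$ of resource $j$, whatever $n$ sends. If $x\in O_n$ and $x_j<s$, then raising $x_j$ to $s$ gives a point of $O_n$.*

*Proof.* The message $\langle p\rangle$ yields a point $z(p)\in O_n$ nearest to $p$. Taking $p$ in the closure of $O_n$ shows that $O_n$ is closed.

Put $\psi(p)=\|p-z(p)\|^2$ and $p'=p+\delta e_j$, with $\delta>0$. By (2), $z(p')\le p'$, so

$$\psi(p)\le\|p-z(p')\|^2\le\psi(p')+\delta^2 .$$

Summing over finer and finer subdivisions shows that $\psi$ is nondecreasing in each coordinate. Its zero set is $O_n$, which proves (a).

In case (b), equation (2) gives $z_j(p)=p_j$ whenever $p_j\le s$. Then $\psi(p')\le\|p'-z(p)\|^2=\psi(p)+\delta^2$. Subdividing again, $\psi$ is constant in $p_j$ on $[0,s]$. ∎

In particular, the message $\langle te_j\rangle$ yields $\min\{t,c_{nj}\}e_j$.

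A profile of messages of the players other than $d$ is *clear* for $d$ if $O_d=X$. Player $d$ has *priority* if every profile in which all the others want resource 1 is clear for her. We will deduce Theorem 1 from the next statement.

**Proposition 1.** *Every rich mechanism with $N\ge2$ and $k\ge2$ has a player with priority.*

### 3.2 Limits of Mechanisms

Fix a free ultrafilter on the positive integers. We write $\lim_\nu$ for the limit along it, which exists for every bounded sequence.

Given $f$, define $f^*$ as follows. Its messages are the sequences $(\mu^\nu)$ of messages of $f$ whose utilities converge uniformly to a strictly concave function. Such a sequence carries the limit function. The outcome is $\lim_\nu f(\mu^\nu_1,\dots,\mu_N^\nu)$. Constant sequences identify $f$ with a restriction of $f^*$.

**Lemma 2.** *The map $f^*$ is a mechanism. It is rich if each player's utilities in $f$ are dense among continuous concave functions. If $f$ is rich, caps in $f^*$ are the limits of the corresponding caps in $f$. Moreover, $p$ belongs to a menu of $f^*$ exactly when its distance to the corresponding menus of $f$ has limit zero.*

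*Proof.* Feasibility and (T) pass to the limit by uniform convergence. For (E), approximate a feasible deviation $y$ of player $n$ by the deviations $\min\{y,\mathbf 1-\sum_{m\ne n}f_m(\mu^\nu)\}$. Richness is immediate. For the last two statements, let the player send the constant sequences $\langle e_j\rangle$ and $\langle p\rangle$. ∎

A player who sends $(\langle p^\nu\rangle)$ with $p^\nu\to0$ receives nothing. Fixing this message leaves a rich mechanism for the other players. We say that she has been *removed* along $(p^\nu)$.

### 3.3 Probes

From now on, mechanisms are rich. Let $C_1\subseteq C_2\subseteq X$ be compact and convex, and let $y\in C_1$. The utilities

$$v_\nu(x)=-\|x-y\|^2-\nu\operatorname{dist}(x,C_1)-\nu^2\operatorname{dist}(x,C_2)$$

are strictly concave with peak $y$. Fix a message of player $m$ for each of them. The outcome when $m$ uses the *probe* $(y,C_1,C_2)$ is the limit $\lim_\nu$ of the corresponding outcomes. As in Lemma 2, (E) and (T) still hold for every other player. Hence (2) and Lemma 1 apply to those players.

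**Lemma 3.** *A probe gives $m$ a point $x\in O_m$. If $O_m$ meets $C_2$, then $x\in C_2$. If $O_m$ meets $C_1$, then $x$ is a point of $O_m\cap C_1$ nearest to $y$.*

*Proof.* Let $x^\nu\in O_m$ be her bundle under $v_\nu$. The limit $x$ lies in $O_m$, which is closed. Comparison with a point of $O_m\cap C_2$ gives $\nu^2\operatorname{dist}(x^\nu,C_2)\le k+\nu\sqrt k$. Comparison with $a\in O_m\cap C_1$ gives $\|x^\nu-y\|^2+\nu\operatorname{dist}(x^\nu,C_1)\le\|a-y\|^2$. Pass to the limit. ∎

The *probe $[a,y]$* has peak $y$, with $C_1=C_2$ equal to the segment $[a,y]$. If the segment meets $O_m$, this probe selects the last point of $O_m$ on the way from $a$ to $y$. In particular, if $a=c_{mj}e_j$ and $y_j>c_{mj}$, it selects $a$. Player $m$ then releases every other resource.

Fix a player $d$, and call her message or probe *greedy* if its peak is $\mathbf 1$. Given the remaining messages, player $n$ is *excluded* from resource $j$ if $c_{nj}=0$ against every greedy message of $d$. She then receives none of $j$ against greedy probes either. Exclusion does not depend on her own message.

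**Lemma 4.** *Fix the messages of all players other than $d$.*

*(a) If the profile is clear for $d$, every other player is excluded from each resource she wants.*

*(b) Suppose no other player receives any of resource $j$ against greedy messages, and one of them sends $\langle p\rangle$ with $p_j>0$. Then the profile is clear for $d$.*

*(c) Suppose the others together take less than $1$ of resource $i$ against every greedy probe. Suppose also that some player $n$ is excluded from $i$ and sends $\langle p\rangle$ with $p_i>0$, or is excluded from every resource and wants $i$. Then $c_{dj}=1$ for all $j\ne i$.*

*Proof.* (a) A greedy $d$ takes $\mathbf 1$, so the others receive $0$. A positive cap on a wanted resource would offer something better, by Lemma 1(a).

(b) By (2), resource $j$ is exhausted, so a greedy $d$ takes all of it. The probe $[0,\mathbf 1]$ therefore selects $\mathbf 1$.

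(c) If $c_{dj}<1$, the probe $[c_{dj}e_j,\mathbf 1]$ leaves some of resource $i$ unused. Player $n$ receives none of it, contrary to (E). ∎

## 4 Existence of a Dictator

### 4.1 Two Players Competing for One Resource

Given two players $m$ and $n$, a *background* is a profile of messages $\langle q_\ell e_1\rangle$, with $q_\ell>0$, for the remaining players. It is *small* if $\sum_\ell q_\ell<1/3$. Background players never take resource 2.

We say that $m$ *beats* $n$ at this background if $c_{m2}=1$ against every message of $n$. The first lemma formalizes Example 1.

**Lemma 5.** *(a) Let every $n\ne m$ send $\langle q_ne_1\rangle$, with $q_n>0$ and $\sum_{n\ne m}q_n\le1$. Let $I$ be the set of players whom $m$ does not beat, each at the background formed by the remaining players. Then $c_{m1}\le1-\sum_{n\in I}q_n$.*

*(b) At a small background, exactly one of $m$ and $n$ beats the other.*

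*Proof.* (a) Each $n\in I$ has a message against which $m$, sending $\langle e_2\rangle$, gets less than $1$. By (2), $n$ takes the remainder. So there is $t>0$ such that every $n\in I$ can obtain $te_2$ against $\langle e_2\rangle$.

By Lemma 1(b), she can also obtain $p^n=q_ne_1+te_2$. Hence $c_{m2}=1-t$ when $n$ alone switches to $\langle p^n\rangle$.

At the original profile, $y=c_{m1}e_1+e_2$ belongs to $O_m$ by Lemma 1(b). Let $m$ use the probe $[(1-t)e_2,y]$. If $n\in I$ switches to $\langle p^n\rangle$, then $m$ takes none of resource 1, and $n$ gets $q_n$ of it. By truthfulness, $n$ also gets $q_n$ at the original profile. There $m$ receives $y$, and feasibility gives the bound.

(b) They cannot beat each other, since both may send $\langle e_2\rangle$. Suppose neither beats the other. Let $R=\sum_\ell q_\ell$, and let both send $\langle(1-R)e_1\rangle$. By (a), each gets at most $R$. At most $3R<1$ of resource 1 is then used, so (2) gives each of them $1-R>R$, a contradiction. ∎

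**Lemma 6.** *Suppose $m$ beats $n$ at some background. Let $O(t)$ be the menu of $m$ when $n$ sends $\langle te_2\rangle$, and let $c(t)$ be her cap on resource 1. Then $c$ is nondecreasing and concave on $(0,1]$. If $c(0+)=1$, then $O(t)=X$ for every $t\in(0,1]$.*

*Proof.* By Lemma 1(b), $y(t)=c(t)e_1+(1-t)e_2$ belongs to $O(t)$.

Let $s<t$, and let $m$ use the probe $[e_2,y(s)]$. With the message $\langle se_2\rangle$, player $n$ gets $s$. She therefore gets at least $s$ with $\langle te_2\rangle$. Since $e_2\in O(t)$, the bundle of $m$ then lies on the segment, and its second coordinate is at most $1-s$. Thus $y(s)\in O(t)$, and $c(s)\le c(t)$.

Now let $s<t<s'$, and use the probe $[y(s),y(s')]$. Player $n$ gets $s'$ with $\langle s'e_2\rangle$, so she gets $t$ with $\langle te_2\rangle$. Since $y(s)\in O(t)$, the menu $O(t)$ contains a point of this segment whose second coordinate is at most $1-t$. Its first coordinate is at least the linear interpolation at $t$ of $c(s)$ and $c(s')$. This proves concavity.

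If $c(0+)=1$, then $y(s)\to e_1+e_2$ as $s\to0$, so $e_1+e_2\in O(t)$. Nobody else takes resources $3,\dots,k$, and Lemma 1 gives $O(t)=X$. ∎

Both lemmas remain true when resources 1 and 2 are interchanged.

### 4.2 Induction on the Number of Players

A pair $(d,m)$ is a *seed* if there is a small background such that, for every $t\in(0,1]$, the profile in which $m$ sends $\langle te_2\rangle$ is clear for $d$.

In the next two propositions, $N\ge2$, and Proposition 1 is assumed for all numbers of players from $2$ to $N-1$.

**Proposition 2.** *If $(d,m)$ is a seed of a rich $N$-player mechanism, then $d$ has priority.*

*Proof.* See Appendix A.1.

**Proposition 3.** *If $f$ is a rich $N$-player mechanism, then $f^*$ has a seed, for a suitable choice of the messages $\langle p\rangle$.*

*Proof.* See Appendix A.2.

*Proof of Proposition 1.* Use induction on $N$. For $N=2$ the induction hypothesis is empty. By Propositions 3 and 2, some player has priority in $f^*$. By Lemma 2, she has priority in $f$. ∎

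*Proof of Theorem 1.* A truthful selection $f$ is a mechanism, and $f^*$ is rich by Assumption 1. Let $d$ have priority in $f^*$. Every utility in $\mathcal U$ wants resource 1, so her menu in $f^*$ is $X$ at every original profile. By (T), she receives her peak. ∎

## 5 Consequences for Incentive Design

### 5.1 All Truthful Selections

For a nonempty set of players and capacities $0\le b'\le b$, define *sequential priority rules* recursively.

- A single player takes her best bundle in $[0,b']$.
- If at most one coordinate of $b'$ is positive, any truthful selection is allowed. This is the classical one-resource problem [2, 18].
- Otherwise, a fixed player $d$ takes her best bundle $x_d$ in $[0,b']$. The others are served by a sequential priority rule for $b'-x_d$, which may depend on the report of $d$.

**Theorem 2.** *Under Assumption 1, the truthful selections are exactly the sequential priority rules.*

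*Proof.* In a sequential priority rule, the first player can do no better, and the others cannot affect her bundle. Truthfulness and equilibrium follow by induction.

Conversely, take a truthful selection for $b'$ with at least two players and two remaining resources. Regard each $u\in\mathcal U$ as a message carrying its restriction to $[0,b']$. These restrictions want every remaining resource. They are also dense, because a continuous concave function on $[0,b']$ is a uniform limit of minima of finitely many affine functions, which extend to $X$.

The proof of Theorem 1 therefore gives a dictator. Fixing her report leaves a truthful selection for the others with a fixed residual capacity. Induction on the number of players completes the proof. ∎

### 5.2 Fairness, Scaling Factors and Inexact Algorithms

Jain's index is $(\sum_nu_n)^2/(N\sum_nu_n^2)$. For nonnegative utilities, not all zero, it lies in $[1/N,1]$. A *normalized equilibrium* is a GNE whose multipliers for the shared constraints satisfy $r_1\lambda_1=\dots=r_N\lambda_N$ for some positive scaling factors $r_n$.

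**Corollary 1.** *Let $N,k\ge2$, and let Assumption 1 hold.*

*(a) At every profile of strictly increasing utilities with $u_n(0)=0$, a truthful selection has Jain's index $1/N$, even if the players are identical.*

*(b) If the utilities in $\mathcal U$ are differentiable, no truthful selection always returns a normalized equilibrium, however the scaling factors depend on the reports.*

*Proof.* (a) The dictator takes everything.

(b) By density, some $u\in\mathcal U$ has an interior peak $p$ with every $p_j>b_j/2$. Give this utility to everyone. The dictator receives $p$, so her multiplier is zero. At a normalized equilibrium all multipliers would vanish. Everyone would then receive $p$, which is infeasible. ∎

Call a map from $\mathcal U^N$ to feasible allocations *$\varepsilon$-accurate* if no player can gain more than $\varepsilon$, either by a feasible change of her bundle or by a false report.

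**Corollary 2.** *Let $N,k\ge2$, and let Assumption 1 hold. For every finite $F\subset\mathcal U^N$ and $\delta>0$, there is $\varepsilon>0$ with the following property. Every $\varepsilon$-accurate map has a player whose bundle is within $\delta$ of her peak at all profiles in $F$.*

*Proof.* Otherwise, take a counterexample $f^\nu$ for each $\varepsilon=1/\nu$. The pointwise limit $\lim_\nu f^\nu$ is a truthful selection, as in Lemma 2, and so has a dictator. Since $F$ is finite, some $f^\nu$ is within $\delta$ of this limit throughout $F$, a contradiction. ∎

**Remark 5.1 (Role of the hypotheses).**

- For $k=1$, the uniform rule [18] is a symmetric truthful selection.
- Density cannot simply be dropped. If utilities are additive across resources, the uniform rule can be applied to each resource. If they are all increasing, equal division is a truthful selection.
- Some condition on wanting resources is needed. Serve player 3 last, and reverse the order of players 1 and 2 exactly when she reports peak $0$. This selection is truthful and has no dictator.
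- With payments and quasilinear utilities, a Vickrey–Clarke–Groves mechanism implements the welfare optimum, which is a GNE. In particular, our results do not cover schemes in which the multipliers are actually charged as prices.
- With lotteries, a uniformly random order is truthful and symmetric before the draw.

## 6 Conclusion

On a dense domain of concave utilities that want every resource, a coordinator who uses neither payments nor lotteries cannot truthfully steer the players to a fair equilibrium. While two resources remain, the only available choice is who is served next. Fair truthful coordination therefore requires payments, randomization, verified utilities or a restricted domain. Two questions remain open here: whether Theorem 1 holds for quadratic utilities alone, and how large the unavoidable gain from manipulation is under a fair rule.

## Appendix

### A.1 Proof of Proposition 2

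Let $(\langle q_ne_1\rangle)_{n\in L}$ be the background of the seed, where $L$ is the set of players other than $d$ and $m$. Throughout, "clear" and "excluded" refer to $d$.

**Claim.** *If $m$ sends $\langle t_me_2\rangle$ with $t_m>0$, and every player in $L$ wants resource 1, then the profile is clear.*

Steps 1 to 4 prove the Claim, and Step 5 deduces priority.

**Step 1: an induction on the messages.** Put $w=e_3+\dots+e_k$, with $w=0$ if $k=2$. Assign to each $n\in L$ one of four levels.

| Level | Allowed messages |
|---|---|
| 0 | $\langle q_ne_1\rangle$ |
| 1 | $\langle q_ne_1+w\rangle$ |
| 2 | $\langle q_ne_1+w+t_ne_2\rangle$, with $0<t_n\le1$ |
| 3 | any message that wants resource 1 |

We show by induction on the sum of the levels that all allowed profiles are clear, for all $t_m>0$. For sum zero, this is the definition of a seed.

Let the sum be positive. Lowering any player's level gives a clear profile. By Lemma 4(a):

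- players of level at least 1 are excluded from resource 1;
- players of level 2 are excluded from every resource except possibly resource 2;
- players of level 3 are excluded from every resource.

Players of level 0 take less than $1/3$ of resource 1 in total. Lemma 4(c), applied to a player of positive level, gives $c_{d2}=1$.

Fix the messages of levels 0, 1 and 3. Let $S$ consist of $m$ and the players of level 2. Consider vectors $t=(t_n)_{n\in S}\in[0,1]^S$ with $t_m>0$, where $t_n=0$ stands for the level-1 message. Write $|t|=\sum_{n\in S}t_n$, let $O(t)$ be the menu of $d$, and put

$$h(t)=\min\{h\ge0:(1-h)\mathbf 1\in O(t)\}.$$

We know that $e_2\in O(t)$, and that $h(t)=0$ if some $t_n=0$. We must prove that $h\equiv0$.

Fix a greedy message or probe, and let $x(t)$ be the bundle of $d$. Apart from $d$, only players in $S$ receive resource 2. The menu of a level-2 player is a segment of the second axis. Thus every $n\in S$, including $m$, receives $\min\{t_n,\kappa_n(t_{-n})\}$ of resource 2, where $\kappa_n$ is her cap. By (2),

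$$B(t):=\min\{|t|,\,1-x_2(t)\}=\sum_{n\in S}\min\{t_n,\kappa_n(t_{-n})\}. \tag{3}$$

**Step 2: two properties of $h$.** First,

$$h(t)\to0\quad\text{as }t_m\to0,\text{ uniformly in the other coordinates.} \tag{4}$$

Otherwise there is a convergent sequence $t^\nu$ with $t^\nu_m\to0$ and $h(t^\nu)$ bounded away from zero. Remove $m$ along $(t_m^\nu e_2)$. Since $L\ne\emptyset$, at least two players remain, so one of them has priority.

That player is $d$. Indeed, at the level-0 profile her menu is $X$, and everyone else gets $0$ when she sends $\langle\mathbf 1\rangle$. The limiting messages of $L$ along $t^\nu$ all want resource 1. By Lemma 2, $\lim_\nu\operatorname{dist}(\mathbf 1,O(t^\nu))=0$. But Lemma 1(a) gives $h(t)\le\operatorname{dist}(\mathbf 1,O(t))$. This contradiction proves (4).

Write $(\alpha,\beta)$ for the point whose second coordinate is $\beta$ and whose other coordinates all equal $\alpha$. The second property is

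$$z(t):=\big(1-h(t),\ 1-\min\{h(t),|t|\}\big)\in O(t). \tag{5}$$

Only the case $|t|<h(t)$ needs proof. Use the probe $(\mathbf 1,C,C)$, where $C=\{x\in X:x_j\ge1-h(t)\text{ for all }j\ne2\}$. Each of its utilities is strictly increasing in $x_2$, so resource 2 is exhausted by (E). The probe therefore selects a point of $O(t)\cap C$ with $x_2\ge1-|t|$. Lemma 1(a) gives (5).

**Step 3: two probes with distant outcomes.** Suppose $h\not\equiv0$. We will find a cube of reports on which two probes agree at every vertex but one. Their difference at that vertex will be too large for (3).

Choose $\lambda\in(0,1]$ so that $G(t)=h(t)-\lambda|t|$ has a positive supremum $2\gamma$. By (4), there is $\tau\in(0,\gamma]$ such that $h(t)\ge\gamma$ implies $t_m\ge\tau$. Choose $\sigma$ and an integer $J$ with

$$0<\sigma<\min\Big\{\frac{\lambda\tau}{2},\ \frac{\lambda}{N2^{N+2}}\Big\},\qquad J\ge\frac1{\sigma\tau}. \tag{6}$$

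Fix $t$ with $G(t)>2\gamma-\sigma^J\tau$. Then $h(t)\ge\gamma$ and $t_m\ge\tau$. Hence $H:=\min\{h(t),|t|\}\ge\tau$.

Put $z=z(t)$, so that $z_2=1-H$. By minimality of $h(t)$, no point of $O(t)$ exceeds $z$ in every coordinate. For $0<r\le H$, define

$$\theta(r)=\min\Big\{\frac{z_1-\alpha}{\beta-z_2}\ :\ (\alpha,\beta)\in O(t),\ \beta\ge z_2+r\Big\}.$$

The point $e_2=(0,1)$ is admissible in this minimum. So $\theta$ is nondecreasing, with values in $[0,1/\tau]$. For some $i\in\{0,\dots,J-1\}$, therefore,

$$\theta(\sigma^iH)-\theta(\sigma^{i+1}H)\le\sigma .$$

Put $\eta=\sigma^{i+1}H$, so that $\sigma^J\tau\le\eta\le\sigma$. Let $a\in O(t)$ attain $\theta(\sigma^iH)$. Put $D=a_2-z_2\ge\eta/\sigma$ and $y=z+\eta\mathbf 1\in X$.

Consider two greedy probes, both with $C_1=[y,\mathbf 1]$.

The first has $C_2=\operatorname{conv}\{y,\mathbf 1,z\}$. Every point of this triangle other than $z$ exceeds $z$ in all coordinates. By Lemma 3, at $t$ this probe selects $z$.

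The second has $C_2=\operatorname{conv}\{y,\mathbf 1,a\}$. At $t$ it selects some $x\in O(t)\cap C_2$, and $x_2\ge z_2+\eta$ because all three vertices satisfy this inequality. The affine function

$$\varphi(\alpha,\beta)=\alpha-z_1+\theta(\eta)(\beta-z_2)$$

satisfies $\varphi(x)\le0$, $\varphi(y)\ge\eta$, $\varphi(\mathbf 1)\ge\eta$ and $\varphi(a)\ge-\sigma D$. Write $x$ as a convex combination of the vertices, with weight $\rho$ on $a$. Then $(1-\rho)\eta\le\rho\sigma D$, so $\rho\ge\eta/(\eta+\sigma D)\ge\eta/(2\sigma D)$. Consequently,

$$x_2-z_2\ge\rho D\ge\frac{\eta}{2\sigma}. \tag{7}$$

**Step 4: the alternating sum.** Put $\varepsilon=2\eta/\lambda$. By (6), $\varepsilon<\tau\le t_m$. For $A\subseteq S$, obtain $t^A$ from $t$ by replacing $t_n$ with $\max\{t_n-\varepsilon,0\}$ for each $n\in A$.

We check that $y\in O(t^A)$ whenever $A\ne\emptyset$. If $t^A$ has a zero coordinate, then $O(t^A)=X$. Otherwise $|t^A|\le|t|-\varepsilon\le|t|-\eta$. Since $G(t^A)\le2\gamma<G(t)+\eta$, we also have

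$$h(t^A)\le h(t)-\lambda\varepsilon+\eta=h(t)-\eta .$$

Thus $z(t^A)\ge y$, and (5) gives $y\in O(t^A)$.

By Lemma 3, at each such $t^A$ both probes select the last point of the menu on $[y,\mathbf 1]$. So they give the same value of $B(t^A)$. At $t^\emptyset=t$, their values are $H$ and $1-x_2$. The two values of

$$\Sigma=\sum_{A\subseteq S}(-1)^{|A|}B(t^A)$$

therefore differ by $x_2-z_2$.

Now use the right side of (3). In the term belonging to player $n$, pair the vertices that differ only in coordinate $n$. Her cap is the same at both, so each pair contributes at most $\varepsilon$ in absolute value. Hence $|\Sigma|\le N2^{N-1}\varepsilon$ for either probe. Together with (7), this gives

$$\frac{\eta}{2\sigma}\le N2^N\varepsilon=\frac{N2^{N+1}\eta}{\lambda},$$

which contradicts (6). So $h\equiv0$, and the Claim is proved.

**Step 5: from the Claim to priority.** By the Claim and Lemma 4(a), player $m$ is excluded from resource 2 whenever everyone in $L$ wants resource 1. We now show that each $n\in L$ can take the role of $m$.

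Let $m$ send $\langle q_ne_1+e_2/\nu\rangle$, with all of $L$ at level 0. This profile is clear by Lemma 4(b). So $n$ is excluded from resource 1.

Let $n$ now switch to $\langle e_1/\nu+se_2\rangle$, where $0<s<1$. Lemma 4(c), applied to $n$ and resource 1, gives $c_{d2}=1$. Applied to $m$ and resource 2, it gives $c_{d1}=1$.

In $f^*$, take these sequences as the messages $\langle q_ne_1\rangle$ of $m$ and $\langle se_2\rangle$ of $n$. Then $m$ and $L\setminus\{n\}$ form a small background, and both caps of $d$ equal 1 for every $s<1$. Player $n$ does not beat $d$, since that would give $c_{d2}=1-s$. By Lemmas 5(b) and 6, $(d,n)$ is a seed of $f^*$.

Apply the Claim to these seeds and restrict to $f$. Whenever all players other than $d$ want resource 1, all of them are excluded from resource 2.

Take such a profile, and replace the message of any $n\ne d$ by $\langle\mathbf 1\rangle$. The new profile is clear by Lemma 4(b). So $n$ is excluded from every resource, whatever her own message. At the original profile, all the others therefore receive $0$ when $d$ sends $\langle\mathbf 1\rangle$. By (2), she receives $\mathbf 1$, and the profile is clear. ∎

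### A.2 Proof of Proposition 3

We work in $f^*$. For $q>0$, take $\langle qe_1\rangle$ to be the sequence $(\langle qe_1+e_2/\nu\rangle)$. All other messages $\langle p\rangle$ are those of $f$.

**Two players.** By Lemma 5(b), one player beats the other. In Lemma 6, nobody competes with her for resource 1, so $c\equiv1$. This gives a seed.

From now on, let $N\ge3$ and suppose there is no seed. For each $n$, let $d(n)$ be a player with priority after $n$ is removed along $(e_2/\nu)$. If $d(n)$ beat $n$ at a small background, Lemma 6 would apply with $c(0+)=1$, and $(d(n),n)$ would be a seed. By Lemma 5(b),

$$n\text{ beats }d(n)\text{ at every small background.} \tag{8}$$

In particular, $d(d(n))\ne n$.

**Three players.** The map $d$ is then a 3-cycle. We extend (8) far enough to put all three players in conflict over resource 1.

*(i) Player $d(n)$ does not beat $n$ at any background.* Write $m=d(n)$ and $\ell=d(m)$. Since $m$ has priority after the removal of $n$, there is $t\in(0,1/3)$ such that $m$ gets a positive amount when $n$ sends $\langle te_2\rangle$ and both $m$ and $\ell$ send $\langle e_1\rangle$.

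With the resources interchanged, Lemma 5(b) shows that $m$ beats $\ell$ at the background $\langle te_2\rangle$. By Lemma 6, her cap $c_{m2}$ against $\langle te_2\rangle$ from $n$ and $\langle qe_1\rangle$ from $\ell$ is concave in $q$. By (8), this cap equals $1-t$ for $q<1/3$. So it is at most $1-t$ for every $q\in(0,1]$, which proves (i).

*(ii) Some $n$ beats $d(n)$ at the background $\langle\frac25e_1\rangle$.* Let all three players send $\langle\frac25e_1\rangle$. If nobody beat anybody at this background, Lemma 5(a) would give each player at most $1/5$, contrary to (2). So somebody beats somebody, and (i) determines the direction.

Give the background player in (ii) the demand $q=2/5$, and give the other two the demand $q=8/25<1/3$. For every $n$, with $m=d(n)$ and $\ell=d(m)$, player $n$ now beats $m$ at the background $\langle q_\ell e_1\rangle$.

*(iii) If $m$ sends $\langle q_me_1+t_me_2\rangle$ with $t_m>0$, and $\ell$ sends $\langle q_\ell e_1\rangle$, then $c_{n1}\ge1-q_\ell\ge q_n$.* Suppose this cap is $c<1-q_\ell$. Let $n$ use the probe $[ce_1,y]$, with $y=(1-q_\ell)e_1+e_2$. She receives $ce_1$, so $m$ gets $t_m$ of resource 2.

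If $m$ sends $\langle t_me_2\rangle$ instead, then $y\in O_n$, by Lemma 1(b) and the fact that $n$ beats $m$. So $m$ gets nothing. This contradicts her positive cap against the probe and proves (iii).

*(iv) The contradiction.* Let each player $n$ send $\langle q_ne_1+t_ne_2\rangle$, with $0<t_n<1/3$. By Lemma 1(b), she receives $\min\{q_n,c_{n1}\}$ of resource 1. Her shortfall $s_n=\max\{q_n-c_{n1},0\}$ does not depend on $t_n$. The demands add up to $26/25$, so (2) gives

$$s_n(t_m,t_\ell)+s_m(t_\ell,t_n)+s_\ell(t_n,t_m)=\frac1{25}. \tag{9}$$

By (iii), Lemma 2 and our choice of $\langle qe_1\rangle$, we have $\lim_\nu s_n(t_m,1/\nu)=0$. The same holds cyclically.

Put $t_\ell=1/\nu$ in (9) and take the limit. This gives

$$s_\ell(t_n,t_m)=\frac1{25}-\lim_\nu s_m(1/\nu,t_n),$$

so $s_\ell$ does not depend on $t_m$. Since $\lim_\nu s_\ell(t_n,1/\nu)=0$, it vanishes identically. By rotation all three shortfalls vanish, contrary to (9).

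**Four or more players.** Choose $n$, and put $m=d(n)$ and $\ell=d(m)$. These three players are distinct. Let $W$ be the set of remaining players, and consider only $\nu$ with $|W|/\nu<1/12$.

Remove all of $W$ along $(e_1/\nu)$. By the induction hypothesis, one of $n,m,\ell$ has priority in the resulting mechanism. By (8) and Lemma 2, $n$ beats $m$ and $m$ beats $\ell$ there, each at the background $\langle e_1/4\rangle$.

A beaten player cannot have priority: if she and the player who beats her both send $\langle\mathbf 1\rangle$, the latter receives a nonzero bundle. So $n$ has priority. Parts (a) and (b) of Lemma 4 then show that the profile in which $m$ sends $\langle te_2\rangle$ and $\ell$ sends $\langle e_1/4\rangle$ is clear for $n$, for every $t>0$.

Return to the $N$-player mechanism. Let $c_\nu(t)$ be the cap of $n$ on resource 1 when $m$ sends $\langle te_2\rangle$, $\ell$ sends $\langle e_1/4\rangle$, and each player in $W$ sends $\langle e_1/\nu\rangle$. We know three things:

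- $\lim_\nu c_\nu(t)=1$ for every $t>0$, by the preceding paragraph;
- each $c_\nu$ is nondecreasing and concave, hence continuous on $(0,1)$, by (8) and Lemma 6;
- $c_\nu(0+)\le3/4$, because $\ell$ has priority after $m$ is removed.

For each integer $r\ge2$, choose $\nu_r\ge r$ with $c_{\nu_r}(1/r)>7/8$. By continuity, there is $t_r\in(0,1/r)$ with $c_{\nu_r}(t_r)=7/8$.

Simultaneously remove $m$ along $(t_re_2)_r$ and $W$ along $(e_1/\nu_r)_r$. In the resulting two-player mechanism, let $n$ send $\langle e_1\rangle$ and let $\ell$ send $\langle e_1/4\rangle$. They receive $7/8$ and $1/8$ of resource 1. Neither receives her peak, so neither has priority. This contradicts Proposition 1 for two players. ∎
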